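# LEARNING A COMPROMISE FROM TEACHERS WHO COMPARE WITH THEIR OWN RUNNING AVERAGES

Claude

*Autonomous unpublished manuscript*

## PREFACE

An automaton chooses among finitely many actions. Each of several teachers, whose objectives may conflict, reports only whether its latest measurement fell below its own running average. We assume that the averaged measurements have fixed means and sub-Gaussian noise, and that the penalty probabilities are increasing, bi-Lipschitz functions of the running average. The distributions are otherwise unknown and may depend on the action.

We give a scheme whose time-averaged choice becomes weakly Pareto optimal at the rate $t^{-1/2}$, up to logarithms, with probability 1. With probability as close to 1 as desired, it also serves every teacher as well as pure chance does, within the same error. A second scheme reaches the Nash bargaining point at the rate $t^{-1/4}$, up to logarithms, whenever all teachers can gain over pure chance.

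Neither exponent can be improved when the noise may depend on the action. We prove this for one teacher in the first case, and for a family with two teachers and three actions in the second.

## INTRODUCTION

Baba and Sawaragi (1975) studied stochastic automata in environments which change arbitrarily, except that one action always has the least expected penalty by a fixed margin. Baba (1983) extended this theory to several teachers. His MGAE scheme averages their responses and is ε-optimal under the same dominance condition.

His main application was optimization with several noise-corrupted objectives. Each teacher measures one objective and emits a penalty when the measurement is below the average of its earlier ones. He verified the dominance condition when all objectives have a common maximizer. When they conflict, the condition may fail. Even if it holds, the selected action may be worse than pure chance for some teacher. It was left open whether a compromise can be learned from such responses at all.

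Later work has taken other directions.

- Under a dominance condition, logarithmic regret is attainable (Zimmert and Seldin 2021). Zierahn et al. (2026) study identification of the best action when the means shift.
- Multi-objective bandit algorithms control Pareto regret (Drugan and Nowé 2013; Guan and Xu 2026), concave criteria (Agrawal and Devanur 2014) and Nash welfare (Hossain, Micha and Shah 2021). Conservative bandits protect a baseline (Wu et al. 2016). All of these observe the measurements.
- The learner also sees its payoff in reinforcement comparison (Sutton 1984) and in models of adaptive aspirations (Karandikar et al. 1998; Börgers and Sarin 2000).
- Preference-based methods (Yue et al. 2012; Drago et al. 2026) use comparisons between pairs of alternatives. In Baba's problem, one side of every comparison is a hidden average of the whole past, which becomes ever harder to move.

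We know of no earlier guarantee for conflicting objectives with this feedback. In this paper we show that the problem is solvable, and that the movement of the averages is what makes it so. By changing its action probabilities, the automaton shifts the teachers' averages. Their penalty frequencies then serve as uncalibrated gauges of the shift.

Under the regularity conditions of Definition 1, we obtain three results.

1. Weak Pareto optimality, together with expediency for every teacher, is attained at all times with error $t^{-1/2}$, up to logarithms, with high probability (Theorem 1).
2. Consider one teacher, and measurements on $[0,1]$ with action-dependent densities bounded between positive constants. A scheme which learns in all such environments must use every action with a frequency that is not square summable. The exponent $1/2$ is therefore exact in each such environment with unequal means (Theorem 2).
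3. If all teachers can gain over pure chance, the Nash bargaining point can be learned with probability 1. The best exponent for this task is $1/4$ (Theorem 3).

Two situations illustrate the model.

**Shared Service.** An operator chooses one of $r$ schedules each day. Each of $n$ users says only whether the day was worse than usual. The operator wants a rotation of schedules which cannot be improved for everybody and which harms nobody.

**Joint Harvest.** Several crews travel together to one of $r$ grounds, but they seek different species. They keep their catches private and complain when a catch is below their own average.

## BASIC MODEL OF AN AUTOMATON WHOSE TEACHERS KEEP RUNNING AVERAGES

There are $r\ge2$ actions and $n\ge1$ teachers. Let $\mathcal P$ be the set of probability vectors on the actions, and let $u$ be the uniform vector. At time $t=1,2,\dots$ the automaton draws an action from $P(t)\in\mathcal P$. Teacher $j$ records a number $Y_j(t)$ and emits $s_j(t)=1$ (penalty) or $s_j(t)=0$ (reward). Its *level* is

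$$k_j(t)=\frac1t\sum_{\tau=1}^tY_j(\tau),\qquad k_j(0)=\tfrac12 .$$

A *scheme* determines $P(t)$ from the earlier actions and responses. It sees neither the records nor the levels.

**DEFINITION 1.** *The environment is regular with constant $\kappa\ge1$ if there are numbers $J_{ji}\in[0,1]$ and functions $F_{ji}$ such that, given the whole past and the choice of action $i$ at time $t$,*

$$E\,e^{\lambda(Y_j(t)-J_{ji})}\le e^{\kappa^2\lambda^2/2}\quad(\lambda\in\mathbb R),\qquad \Pr\{s_j(t)=1\}=F_{ji}(k_j(t-1)). \tag{1}$$

*Each $F_{ji}$ is required to be $\kappa$-Lipschitz and to satisfy*

$$F_{ji}(k')-F_{ji}(k)\ge (k'-k)/\kappa\qquad\text{for }\ \min_l J_{jl}\le k<k'\le\max_l J_{jl}. \tag{2}$$

**DEFINITION 2.** *The environment is plain if $s_j(t)=1$ exactly when $Y_j(t)<k_j(t-1)$ and, given the action, the records are independent of each other and of the past. Their densities on $[0,1]$ depend only on the teacher and the action, and lie between $1/\kappa$ and $\kappa$ for some $\kappa$.*

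*Remarks.*

(a) Plain environments are regular. Our upper bounds hold in regular environments, and our lower bounds use only plain ones.

(b) Baba's teachers compare a raw measurement with the average of earlier measurements clipped to an interval, which we scale to $[0,1]$. This environment is regular whenever the raw measurements have densities between positive constants on $[0,1]$, however heavy their tails are. Here $J_{ji}$ is the mean of the *clipped* measurement. Without clipping, Gaussian noise gives a regular environment in which $J_{ji}$ is the objective value itself.

## NORMS OF BEHAVIOR UNDER CONFLICTING TEACHERS

When the objectives conflict, every single action may be worse than pure chance for somebody. We therefore judge the average

$$x(t)=\frac1t\sum_{\tau=1}^tP(\tau).$$

Put $J_j(z)=\sum_iJ_{ji}z_i$ for $z\in\mathbb R^r$. By (1), the average $k_j(t)$ actually received by teacher $j$ differs from $J_j(x(t))$ by $O(\sqrt{\ln t/t})$ with probability 1.

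The *Pareto gap* of $x\in\mathcal P$ is

$$\Gamma(x)=\max_{z\in\mathcal P}\min_jJ_j(z-x)\ \ge0 .$$

It vanishes exactly when $x$ is weakly Pareto optimal among all mixtures.

**DEFINITION 3.** *A scheme with a parameter $\vartheta$ is ε-optimal for all teachers if, in every regular environment, the probability of the event*

$$\lim_{t\to\infty}\Gamma(x(t))=0,\qquad \liminf_{t\to\infty}J_j(x(t))\ge J_j(u)\quad(j=1,\dots,n)$$

*tends to 1 as $\vartheta\to0$.*

The second requirement is a form of expediency, imposed for each teacher separately. Two examples show why reducing penalties does not meet this norm.

*Example 1.* Let three actions have objective vectors $(1,0.3)$, $(0.6,0.6)$ and $(0,0.3)$. Add noise uniform on $[-1,1]$ and clip as in Remark (b). An objective value $g$ then gives the penalty probability $(1+k-g)/2$ and the clipped mean $g/2+1/4$.

The first action always has the least average penalty, so by Baba's theorem the MGAE scheme selects it with probability tending to 1 as its step size vanishes. Teacher 2 then receives its worst value. Yet the second action is better than pure chance for both teachers.

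*Example 2.* Let $\psi$ equal $-1$ on $[3/4,7/8)$, $+1$ on $[7/8,1]$ and $0$ elsewhere. For $|\alpha|\le1/2$, the density

$$f_\alpha=1+\alpha\psi \tag{3}$$

on $[0,1]$ has mean $1/2+\alpha/64$. Its distribution function on $[0,3/4]$ does not depend on $\alpha$.

In a plain environment built from these densities, all actions have the same penalty probability whenever the level is below $3/4$. If the levels were frozen at $1/2$, the responses would be fair coins and nothing could be learned. Theorem 1 nevertheless applies.

## ε-OPTIMAL REINFORCEMENT SCHEME UNDER CONFLICTING TEACHERS

There are two difficulties. First, the $F_{ji}$ are unknown, so a change in penalty frequency measures a change of level only up to a bounded factor. We obtain accurate values by searching for shifts which produce no change.

Second, accurate measurement needs large shifts, which may harm a teacher. We begin with small shifts, discard the harmful directions, and double the shifts in the directions that remain.

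The surveys below use the barycentric spanners of Awerbuch and Kleinberg (2008) and the classical measurement of utility by indifference between lotteries. Advancing only when everybody gains is an idea from planning procedures such as that of Drèze and de la Vallée Poussin (1971).

**LEVEL-SHIFT SCHEME:**

The parameters are $\vartheta\in(0,1/2]$ and a nondecreasing integer function $K(t)\ge1$, which is a guess at $\kappa$. Put $L(t)=\lceil\log_2(t/\vartheta)\rceil$.

Time is divided into epochs. In the epoch which begins after time $T$, write

$$K=K(T),\qquad L=L(T),\qquad \rho=1024K^4,\qquad m=\Big\lfloor \frac{T}{8nrL^2}\Big\rfloor .$$

The automaton keeps an *anchor* $y\in\mathcal P$. Initially $P(1)=u$, $y=u$ and $T=1$.

A *survey* of a compact convex set $Z\subset\mathcal P$ containing $y$, with shift length $h$, has four steps.

*Step 1.* Let $q\le r-1$ be the dimension of $Z$. Put $z_0=y$, and choose $z_1,\dots,z_q\in Z$ to maximize the volume spanned by the vectors $z_i-y$. By Cramer's rule, every $z-y$ with $z\in Z$ is a combination of these vectors with coefficients in $[-1,1]$.

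*Step 2.* Let $x$ be the present average. Use $\bar z=(z_0+\dots+z_q)/(q+1)$ for $h$ rounds. The average becomes $w=(1-\eta)x+\eta\bar z$, where $\eta$ is $h$ divided by the time now reached. Put

$$\zeta=\frac{320\,n^{3/2}r^{5/2}K^2L^{7/2}}{\eta\sqrt T},\qquad a=21rK^4\zeta . \tag{4}$$

*Step 3.* For $c\in\mathbb R^q$ with $\sum|c_i|\le1$, let $d=(\eta/r)\sum c_i(z_i-y)$. A *test* of $c$ consists of four blocks of $m$ rounds, which use

$$w,\qquad w+d,\qquad w,\qquad w-d$$

in this order. Since $1/(q+1)\ge1/r$, each of these vectors has the form $(1-\eta)x+\eta z$ with $z\in Z$. After the test, the average is again $w$.

The *reading* $R_j(c)$ is teacher $j$'s penalty frequency in the third block minus that in the first, multiplied by $rT/(m\eta)$. Test the unit vectors $e_1,\dots,e_q$.

*Step 4.* For each $j$, define a linear function $\hat J_j$ on the span of $Z-y$ as follows. Choose $p$ maximizing $|R_j(e_p)|$, and write $R=R_j(e_p)$. If $q=0$ or $|R|\le3\zeta$, put $\hat J_j=0$.

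Otherwise put $\hat J_j(z_p-y)=R$. For each $i\ne p$, bisect the interval $[-4K^2,4K^2]$ a total of $L-1$ times. At the midpoint $\mu$, test

$$c=\frac{e_i-\mu e_p}{1+|\mu|},$$

and keep the upper half if $R_j(c)R\ge0$ and the lower half otherwise. Put $\hat J_j(z_i-y)=\hat\mu R$, where $\hat\mu$ is the midpoint of the final interval.

An *epoch* proceeds as follows. If $m=0$, put $z^*=y$. Otherwise let $Z_0=\mathcal P$. For each $\ell=0,1,\dots$ with $2^\ell\le T/4$, survey $Z_\ell$ with $h=2^\ell$, and use the results to define

$$Z_{\ell+1}=\{z\in Z_\ell:\ \hat J_j(z-y)\ge-a\ \text{ for all } j\}.$$

With the set and estimates of the last survey, let

$$V=\max_{z\in Z_\ell}\min_j\hat J_j(z-y).$$

If $V\ge2a$, let $z^*$ be a maximizer. Otherwise let $z^*=y$.

In every case, use $P(t)=x(t-1)$ in the rounds remaining up to time $2T$, and then use $z^*$ up to time $\rho T$. The next epoch has

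$$T'=\rho T,\qquad y'=\frac2\rho\,y+\Big(1-\frac2\rho\Big)z^* .$$

The surveys do end by time $2T$. There are at most $L$ of them, each with at most $q+nq(L-1)\le nrL$ tests. Thus the tests take at most $T/2$ rounds, and so do all the moves in Step 2.

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Put*

$$\varepsilon(t)=C\,n^{3/2}r^{7/2}\,K(t)^{11}L(t)^{9/2}\,t^{-1/2},$$

*and run the level-shift scheme in a regular environment with constant $\kappa$.*

*(i) If $K(1)\ge\kappa$, then with probability at least $1-\vartheta$, for all $t$ and $j$,*

$$\Gamma(x(t))\le\varepsilon(t),\qquad J_j(x(t))\ge J_j(u)+\frac{\Gamma(u)}{25\kappa^2}-\varepsilon(t).$$

*(ii) If $K(t)\ge\kappa$ for large $t$, then with probability 1 we have $\Gamma(x(t))\le\varepsilon(t)$ for all large $t$.*

*In particular, the choice $K(t)=\lceil\vartheta^{-1}+\ln\ln(t+2)\rceil$ needs no knowledge of the environment. It makes the scheme ε-optimal for all teachers, with $\varepsilon(t)=O(t^{-1/2}\ln^5t)$ for fixed $n$, $r$ and $\vartheta$.*

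Part (i) also shows that every teacher eventually does strictly better than under pure chance, whenever some mixture achieves this.

The proof rests on three lemmas. Call an epoch *good* if $K\ge\kappa$ and every reading taken in it satisfies

$$\Big|R_j(c)-\sigma\sum_ic_iJ_j(z_i-y)\Big|\le\zeta\qquad\text{for some }\sigma\in\Big[\frac1{2\kappa},\kappa\Big]. \tag{5}$$

The number $\sigma$ may vary from one reading to another.

**LEMMA 1.** *An epoch with $K\ge\kappa$ is good with probability at least $1-\vartheta/T$.*

*Proof.* We may assume $m\ge1$. Then $T\ge8nr$ and $T/m\le16nrL^2$.

By (1) and Hoeffding's lemma, $Y_j(t)-J_j(P(t))$ has conditional moment generating function at most $e^{\kappa^2\lambda^2}$. Hence, for each $j$ and each $t\in[T,2T]$,

$$|k_j(t)-J_j(x(t))|\le4\kappa\sqrt{L/T} \tag{6}$$

except with probability $2e^{-4L}$.

Next fix $j$ and a window of $m$ consecutive times in $(T,2T]$. By the Azuma–Hoeffding inequality, the average over the window of

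$$s_j(t)-\sum_iP_i(t)F_{ji}(k_j(t-1))$$

is at most $\sqrt{2L/m}$ in absolute value, except with probability $2e^{-4L}$. All these exceptional events together have probability at most $6nT(\vartheta/T)^4\le\vartheta/T$. Suppose that none occurs.

Consider a test, and put $F=\sum_iw_iF_{ji}$. In its first block $x(t-1)=w$. In its third block $x(t-1)=w+md/(t-1)$. Both blocks use $w$. The difference of the two frequencies is therefore the average over the third block of

$$F\Big(J_j(w)+\frac{m}{t-1}J_j(d)\Big)-F(J_j(w)), \tag{7}$$

up to an error of at most

$$8\kappa^2\sqrt{L/T}+2\sqrt{2L/m}\le20K^2\sqrt{nr}\,L^{3/2}/\sqrt T .$$

Both arguments of $F$ in (7) are values of $J_j$ on $\mathcal P$, and $T\le t-1\le2T$. By (2) and the Lipschitz bound, the average of (7) equals $\sigma(m/T)J_j(d)$ for some $\sigma\in[1/(2\kappa),\kappa]$. Multiplying by $rT/(m\eta)$ gives (5). ∎

**LEMMA 2.** *For each survey in a good epoch, there are numbers $\sigma_j\in[1/(4\kappa),2\kappa]$ such that*

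$$|\hat J_j(z-y)-\sigma_jJ_j(z-y)|\le a\qquad(z\in Z,\ j=1,\dots,n). \tag{8}$$

*Proof.* The case $q=0$ is trivial. Fix $j$ and put $v_i=J_j(z_i-y)$, so that $|v_i|\le1$. By Step 1, it suffices to prove

$$|\hat J_j(z_i-y)-\sigma_jv_i|\le21K^4\zeta\qquad(i=1,\dots,q).$$

If $|R|\le3\zeta$, then (5) gives $|v_i|\le8\kappa\zeta$ for all $i$, and we take $\sigma_j=1$.

Otherwise (5) shows that $v_p$ has the sign of $R$, and that

$$|v_p|\ge\frac{2|R|}{3\kappa},\qquad |v_i|\le\frac{8\kappa|R|}{3}\quad\text{for all }i .$$

Thus $\sigma_j=R/v_p$ lies in the required interval, and $\mu^*=v_i/v_p$ lies in $[-4K^2,4K^2]$.

For the test at a midpoint $\mu$, the sum in (5) is $v_p(\mu^*-\mu)/(1+|\mu|)$. The wrong half can therefore be kept only if

$$|v_p|\,|\mu^*-\mu|\le2K(1+4K^2)\zeta\le10K^3\zeta .$$

It follows that $\mu^*$ always lies within $10K^3\zeta/|v_p|$ of the current interval. The final half-length is $8K^22^{-L}\le4K^2/T\le K^2\zeta/2$. Hence

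$$|\hat\mu R-\sigma_jv_i|=\sigma_j|v_p|\,|\hat\mu-\mu^*|\le2K\big(10K^3+\tfrac12K^2\big)\zeta\le21K^4\zeta .\qquad∎$$

By (4), the number

$$\beta=8K\eta a=53760\,n^{3/2}r^{7/2}K^7L^{7/2}\,T^{-1/2} \tag{9}$$

is the same for all surveys of an epoch. We define $\beta$ by the right side also when $m=0$. Let

$$D=\max\{0,\ \max_jJ_j(y-x(T))\}$$

be the shortfall of the actual average from the anchor. Write $D'$ for its value at the next epoch.

**LEMMA 3.** *In a good epoch, $J_j(y')\ge J_j(y)$ for all $j$, and*

$$J_j(x(t))\ge J_j(y)-D-2L\beta\qquad(T\le t\le T'), \tag{10}$$

$$\Gamma(y')+D'\le\frac{\Gamma(y)+D}{2\sqrt\rho}+25L\beta . \tag{11}$$

*Proof.* If $m=0$, then $\beta\ge1$ and $y'=y$, so all the claims hold. Assume $m\ge1$.

*The cost of the surveys.* Let $U=\{z\in\mathcal P: J_j(z-y)\ge0\text{ for all }j\}$. By (8) and induction, $U\subset Z_\ell$ for every $\ell$.

Let $\eta_\ell$ be the value of $\eta$ in survey $\ell$. By (8) and (9), every $z\in Z_{\ell+1}$ satisfies

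$$J_j(z-y)\ge-2a/\sigma_j\ge-\beta/\eta_\ell .$$

During survey $\ell$, the average is a mixture of its value at the start of that survey and a point of $Z_\ell$. The latter has weight at most $\eta_\ell$. So for $\ell\ge1$, the shortfall from $y$ increases during survey $\ell$ by at most $\beta\eta_\ell/\eta_{\ell-1}\le2\beta$. During survey 0 it increases by at most $\eta_0\le1/T\le\beta$. This proves (10) for $t\le2T$.

*The gain from $z^*$.* With the scales $\sigma_j$ of the last survey, put

$$\Gamma_\sigma(x)=\max_{z\in\mathcal P}\min_j\sigma_jJ_j(z-x).$$

This maximum, like the one defining $\Gamma(x)$, is attained at a point where all $J_j(z-x)\ge0$. Therefore

$$\Gamma(x)/(4\kappa)\le\Gamma_\sigma(x)\le2\kappa\,\Gamma(x). \tag{12}$$

Since $U\subset Z_\ell$, (8) also gives $|V-\Gamma_\sigma(y)|\le a$.

Put $G=\min_j\sigma_jJ_j(z^*-y)$. If $V\ge2a$, then

$$G\ge V-a\ge\max\{\Gamma_\sigma(y)-2a,\ \Gamma_\sigma(y)/3\}. \tag{13}$$

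If $V<2a$, then $G=0$ and $\Gamma_\sigma(y)<3a$. In both cases $G\ge\max\{0,\Gamma_\sigma(y)-3a\}$. Thus $z^*$ and $y'$ are at least as good as $y$ for every teacher, and (10) extends to $t\le T'$.

*The recursion.* Every $\sigma_jJ_j$ rises by at least $(1-2/\rho)G$ from $y$ to $y'$. Hence

$$\Gamma_\sigma(y')\le\Gamma_\sigma(y)-\Big(1-\frac2\rho\Big)G\le\frac2\rho\Gamma_\sigma(y)+3a .$$

The last survey has $h>T/8$, so $\eta>1/16$ and $a\le2\beta/K$. By (12),

$$\Gamma(y')\le\frac{16K^2}{\rho}\,\Gamma(y)+24\beta .$$

Finally, $y'-x(T')=(2/\rho)(y-x(2T))$, so $D'\le(2/\rho)(D+2L\beta)$. Adding the two bounds and using $16K^2/\rho=1/(2\sqrt\rho)$ gives (11). ∎

*Proof of Theorem 1.* Put $S=\sqrt T\,(\Gamma(y)+D)$ and

$$B(t)=53760\,n^{3/2}r^{7/2}K(t)^9L(t)^{9/2}.$$

The function $B$ is nondecreasing. Since $\sqrt\rho=32K^2$, inequality (11) becomes

$$S'\le S/2+800\,B(T) \tag{14}$$

in every good epoch.

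The starting times of the epochs are deterministic, and the first epoch has $m=0$. By Lemma 1, if $K(1)\ge\kappa$, all epochs are good with probability at least $1-\vartheta$. On this event $S\le1600B(T)$ in every epoch, by (14) and the initial bound $S\le1$.

For $T\le t\le T'$ we have $\sqrt{t/T}\le32K^2$. Thus, for a suitable absolute constant $C$,

$$\Gamma(y)+D+2L\beta\le\varepsilon(t). \tag{15}$$

The definition of $\Gamma$ gives $\Gamma(x)\le\Gamma(y)+\max_jJ_j(y-x)$. So (10) and (15) imply $\Gamma(x(t))\le\varepsilon(t)$.

Up to and including the first epoch with $V\ge2a$, the anchor is $u$. In these epochs, (10) and (15) give

$$J_j(x(t))\ge J_j(u)+\Gamma(u)-\varepsilon(t).$$

At the end of that first epoch, if there is one, (12) and (13) give

$$J_j(y'-u)\ge\Big(1-\frac2\rho\Big)\frac{\Gamma(u)}{24\kappa^2}\ge\frac{\Gamma(u)}{25\kappa^2}.$$

Later anchors retain this gain by Lemma 3. Applying (10) and (15) again completes (i).

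Under the assumption of (ii), Lemma 1 and the Borel–Cantelli lemma show that all but finitely many epochs are good. Then (14) gives $S\le1600B(T)+o(1)$. After enlarging $C$, (15) holds for all large $t$, which proves (ii).

The last assertion follows because the stated $K(t)$ tends to infinity, and $K(1)\ge\kappa$ whenever $\vartheta\le1/\kappa$. ∎

## LOWER BOUND FOR SCHEMES WHICH LEARN IN ALL PLAIN ENVIRONMENTS

With one teacher and visible measurements, the expected gap can be $O(t^{-1}\ln t)$ in every fixed environment (Auer, Cesa-Bianchi and Fischer 2002). Our feedback does not permit this.

**THEOREM 2.** *Let $n=1$. Suppose that a scheme has $\Gamma(x(t))\to0$ with probability 1 in every plain environment. Then, in every plain environment and for every action $b$,*

$$\sum_{t}x_b(t)^2=\infty\qquad\text{with probability 1.}$$

*Consequently, unless all actions have the same mean, $\sum_t\Gamma(x(t))^2=\infty$ with probability 1.*

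In particular, the gap cannot be $O(t^{-1/2}/\ln t)$.

We use a change of environment in the manner of Lai and Robbins (1985). The additional difficulty is that the hidden levels differ between the two environments. The next lemma deals with it.

Fix $\kappa$ and an interval $I=[\bar k-2\omega,\bar k+2\omega]\subset(0,1)$, where $\omega>0$. Consider two plain environments with constant $\kappa$ and any number of teachers. Suppose that they differ only in the density of $Y_1$ under action $b$. Assume that the two densities differ by at most $\Delta\le\kappa$ everywhere, and that their distribution functions agree on $I$.

Let $\Pr$ and $\Pr'$ be the two laws of the run of a given scheme. For $t_0<T$, define the event

$$H=\Big\{|k_1(t)-\bar k|\le\omega\ \text{ for } t_0\le t<T,\quad \Delta^2\sum_{t_0\le t<T}x_b(t)^2\le\gamma\Big\}.$$

**LEMMA 4.** *For every $p>0$ there are $\gamma>0$ and $t_1$ such that the following holds. For each $t_0\ge t_1$ there is $c_0>0$ for which*

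$$\Pr(A\cap H)\ge p\quad\text{implies}\quad{\Pr}'(A)\ge c_0,$$

*for every $T>t_0$ and every event $A$ determined by the actions and responses up to $T$. The numbers $\gamma$ and $t_1$ depend only on $p,\kappa,I$, and $c_0$ depends only on these and $t_0$.*

*Proof.* Constants $C$ and $O(\cdot)$ depend only on $\kappa$ and $I$. We omit the index of teacher 1.

*A shadow run.* Alongside a run under $\Pr$, we construct shadow records $Y'(t)$, with running average $k'(t)$, which produce the same responses. Put $Y'(t)=Y(t)$ for $t\le t_0$, and let $\delta(t)=k'(t)-k(t)$.

Fix a small $\gamma_1\le\omega^2$. Let $\tau$ be the first $t\ge t_0$ at which $t=T$ or one of the conditions

$$|k(t)-\bar k|\le\omega,\qquad \Delta^2\sum_{s=t_0}^tx_b(s)^2\le\gamma,\qquad\sum_{s=t_0}^t\delta(s)^2\le\gamma_1 \tag{16}$$

fails.

Suppose $t_0\le t<\tau$, and write $k,k',\delta$ for the values at time $t$. Both $k$ and $k'$ lie in $I$. Let $f,f'$ be the two densities for the action chosen at time $t+1$, and let $F,F'$ be their distribution functions. Then $F(k)=F'(k)=F'(k')+O(|\delta|)$.

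We modify $f'$ in two steps.

1. Rescale it separately on $[0,k')$ and $[k',1]$, so that the first interval has mass $F(k)$ and the total mass is 1. The factors are $1+O(|\delta|)$, and the mean changes by $O(|\delta|)$.
2. Restore the mean by transferring mass between $[0,k'/3)$ and $[2k'/3,k')$, rescaling within each. Their masses and their distance apart are bounded below, so a transfer of size $O(|\delta|)$ suffices.

If $\gamma_1$ is small enough, the result is a density $\tilde f=(1+O(|\delta|))f'$. It has the same mean as $f'$ and gives mass $F(k)$ to $[0,k')$.

We can therefore draw $Y'(t+1)$ from $\tilde f$ so that $Y'(t+1)<k'$ exactly when $Y(t+1)<k$. Given this common response, couple the two records maximally. They agree with probability equal to the integral of $\min(f,\tilde f)$ outside the interval between $k$ and $k'$. Hence, given the past,

$$\Pr\{Y'(t+1)\ne Y(t+1)\}\le C\big(|\delta(t)|+\Delta P_b(t+1)\big). \tag{17}$$

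After time $\tau$, let the shadow continue on its own as a run in the second environment.

*The two levels stay close.* Let $\Delta_0$ be the mean of $Y$ under action $b$ in the second environment minus that in the first. Then $|\Delta_0|\le\Delta$. The process

$$M(t)=\sum_{t_0<s\le\min(t,\tau)}\big(Y'(s)-Y(s)-\Delta_0P_b(s)\big)$$

is a martingale, and

$$|\delta(t)|\le|M(t)|/t+\Delta x_b(t)\qquad(t_0\le t\le\tau). \tag{18}$$

By (17) and $\sum_{t\ge s}t^{-2}\le2/s$,

$$E\sum_{t>t_0}\frac{M(t)^2}{t^2}\le C\,E\sum_{t_0<s\le\tau}\frac{|\delta(s-1)|+\Delta P_b(s)}{s}. \tag{19}$$

By (16) and the Cauchy–Schwarz inequality, the terms containing $\delta$ sum to at most $t_0^{-1/2}$. For the other terms, use

$$\frac{P_b(s)}s=x_b(s)-x_b(s-1)+\frac{x_b(s-1)}s,\qquad x_b(\tau)\le x_b(\tau-1)+\frac1\tau .$$

With (16), these show that their sum is at most $\sqrt\gamma+\kappa/t_0+\sqrt{\gamma/t_0}$. So (19) is at most $C(\sqrt\gamma+t_0^{-1/2})$.

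Take $\gamma\le\gamma_1/4$. On $H\cap\{\tau<T\}$, it is the third condition in (16) which fails. Then (18) forces $\sum_t M(t)^2/t^2>\gamma_1/4$. By Markov's inequality, this has probability at most $p/2$ if $\gamma$ is small and $t_0$ is large. Hence the shadow run belongs to $A$ with probability at least $p/2$.

*Relative entropy.* We compare the law of the shadow run up to time $T$ with $\Pr'$. Given the past of both runs, each of the first $t_0$ rounds contributes relative entropy at most $2\ln\kappa$. Round $t+1$ with $t_0\le t<\tau$ contributes at most $C\delta(t)^2$. Later rounds contribute nothing.

By convexity, conditioning only on the shadow's past cannot increase the expected contributions. The chain rule and (16) thus bound the total by $2t_0\ln\kappa+C\gamma_1$. Data processing for the event $A$ now gives

$$\frac p2\,\ln\frac1{\Pr'(A)}\le2t_0\ln\kappa+C\gamma_1+\ln2 .\qquad∎$$

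*Proof of Theorem 2.* Let $\bar k=\max_iJ_{1i}$, which lies in $(0,1)$. By the hypothesis, $k_1(t)\to\bar k$ with probability 1.

Change the density of action $b$ outside $I$, keeping the mass on each side of $I$ fixed. Move almost all the left mass close to the left end of $I$, and almost all the right mass close to 1. The right mass stays bounded below as $\omega\to0$. For small $\omega$ we can therefore make the mean exceed $\bar k$, with a density still bounded between positive constants.

In this second environment $b$ is the only best action, so $x_b(t)\to1$ with probability 1. Choose $\kappa$ to serve both environments, and put $\Delta=\kappa$.

Suppose that $\sum_t x_b(t)^2<\infty$ has probability $2p>0$ in the first environment. Take $\gamma$ from Lemma 4. For $t_0$ large enough, $H\cap\{x_b(T)\le1/2\}$ has probability at least $p$ for every $T>t_0$. The lemma gives $\Pr'\{x_b(T)\le1/2\}\ge c_0$ for all such $T$, a contradiction.

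The last assertion follows from $\Gamma(x)\ge(\bar k-J_{1b})x_b$. ∎

## APPLICATION TO THE NASH BARGAINING PROBLEM

Theorem 1 does not prescribe which compromise is reached. Suppose that $\Gamma(u)>0$. The solution of Nash (1950), with pure chance as the disagreement point, maximizes

$$\sum_j\ln J_j(z-u)$$

over those $z\in\mathcal P$ for which all the gains $J_j(z-u)$ are positive. By strict concavity, all maximizers give the same values $N_j=J_j(z)$. The maximizers do not depend on the teachers' units of measurement, so the unknown scales in Lemma 2 do no harm. Put

$$\operatorname{err}(t)=\max_j|J_j(x(t))-N_j| .$$

**THEOREM 3.** *(i) There is a scheme such that, in every regular environment with $\Gamma(u)>0$,*

$$\operatorname{err}(t)=O(t^{-1/4}\ln^4t)\qquad\text{with probability 1.}$$

*The implied constant may depend on the environment.*

*(ii) There is a family of plain environments, indexed by $\theta\in[0,1/4]$, with $n=2$, $r=3$ and $\Gamma(u)>0$, which has the following property. For every scheme and all but countably many $\theta$,*

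$$\Pr\Big\{\limsup_{t\to\infty}t^{1/4}\operatorname{err}(t)>0\Big\}>0 .$$

*Proof of (i).* Take $\vartheta=1/2$ and $K(t)=\lceil2+\ln\ln(t+2)\rceil$. Start with $P(1)=u$, and use epochs $(T,4T]$ with $T=1,4,16,\dots$.

If $m\ge1$, make one survey of $\mathcal P$ with $y=u$ and $h=\lfloor T^{3/4}/2\rfloor$. Keep the average fixed up to time $2T$. Then use, up to time $4T$, a maximizer $\hat z$ of $\sum_j\ln\hat J_j(z-u)$. If $m=0$, or if no $z$ makes all the estimated gains positive, take $\hat z=u$.

Lemmas 1 and 2 apply unchanged, and $\eta$ is of order $T^{-1/4}$. For the analysis, divide each $\hat J_j$ by $\sigma_j$, which does not change $\hat z$. With probability 1, all late epochs then satisfy

$$|\hat J_j(z-u)-J_j(z-u)|\le a'\quad(z\in\mathcal P),\qquad a'=4\kappa a=O(T^{-1/4}\ln^4T).$$

In the rest of this part, constants may depend on the environment. Let $z^N$ be a true maximizer nearest to $\hat z$ in the norm $\|\cdot\|_1$, and put $d=\hat z-z^N$.

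For small $a'$, the product of the estimated gains at $\hat z$ is at least their product at $z^N$, which is bounded below. Each estimated gain is at most 2. Hence all the gains at $\hat z$, estimated and true, are bounded below by a positive constant.

The first-order conditions at the two maximizers are

$$\sum_j\frac{\hat J_j(d)}{\hat J_j(\hat z-u)}\ \ge\ 0\ \ge\ \sum_j\frac{J_j(d)}{J_j(z^N-u)} .$$

Replacing $\hat J_j$ by $J_j$ changes the left side by at most $Ca'\|d\|_1$. Subtracting, we obtain

$$\sum_j\frac{J_j(d)^2}{J_j(z^N-u)\,J_j(\hat z-u)}\le Ca'\|d\|_1 .$$

Hoffman (1952) showed that the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining constraints. Applied to the set of maximizers $\{z\in\mathcal P:J_j(z)=N_j\text{ for all }j\}$, this gives $\|d\|_1\le C\max_j|J_j(d)|$. Therefore $\max_j|J_j(\hat z)-N_j|\le Ca'$.

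It follows that $\operatorname{err}(t)\le\operatorname{err}(T)+\eta+Ca'$ throughout the epoch, and that

$$\operatorname{err}(4T)\le\tfrac12\big(\operatorname{err}(T)+\eta+Ca'\big).$$

Since $4^{1/4}/2<1$, iteration proves (i).

*Proof of (ii).* Use the densities (3). Let the three actions have the parameter pairs

$$(\tfrac12,0),\qquad(0,\tfrac12),\qquad(-\tfrac12+\theta,-\tfrac12),$$

with one coordinate for each teacher. In these coordinates, pure chance gives $(\theta/3,0)$ and the Nash point is $(1/4+\theta/6,\ 1/4-\theta/6)$. Hence

$$|N_1(\theta)-N_1(\theta')|=\frac{|\theta-\theta'|}{384},\qquad x_3(t)\le128\operatorname{err}(t). \tag{20}$$

The second relation follows from $N_1+N_2-J_1(x)-J_2(x)\ge x_3/64$.

Apply Lemma 4 with $\kappa=2$, $\bar k=1/2$, $\omega=1/8$, $b=3$ and $p=1/4$. All the means are within $1/128$ of $1/2$. By the Azuma–Hoeffding inequality, we can thus fix $t_0\ge t_1$ so that, for every $\theta$, the level condition in $H$ holds for all $t\ge t_0$ with probability at least $3/4$. We may assume $c_0\le1/2$. Fix $\xi\in(0,1/1536)$ with $2(128\xi)^2\le\gamma/2$.

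For a positive integer $s$, call $\theta$ *fast from $s$* if

$${\Pr}_\theta\{\operatorname{err}(t)\le\xi t^{-1/4}\text{ for all }t\ge s\}>1-c_0 . \tag{21}$$

If $t^{1/4}\operatorname{err}(t)\to0$ with probability 1, then $\theta$ is fast from some $s$. It is enough to show that only finitely many $\theta$ are fast from a given $s$.

Otherwise there are two such values $\theta,\theta'$ at an arbitrarily small distance $\Delta>0$. Put $T=\lceil\Delta^{-4}\rceil$, which exceeds $s$ and $t_0$ when $\Delta$ is small. On the event in (21), relation (20) gives

$$\Delta^2\sum_{t<T}x_3(t)^2\le\Delta^2s+2(128\xi)^2\le\gamma$$

for small $\Delta$. Let

$$A=\{|J_1^\theta(x(T))-N_1(\theta)|\le\xi\Delta\}.$$

Then $\Pr_\theta(A\cap H)\ge1/4$, so $\Pr_{\theta'}(A)\ge c_0$ by Lemma 4.

Thus $A$ meets the event in (21) for $\theta'$. On the intersection,

$$|J_1^\theta(x(T))-J_1^{\theta'}(x(T))|=\Delta x_3(T)/64\le2\xi\Delta^2 .$$

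By (20) and the triangle inequality, $\Delta/384\le2\xi\Delta+2\xi\Delta^2\le4\xi\Delta$. This contradicts the choice of $\xi$. ∎

## CONCLUSION

In regular environments, comparisons with the teachers' own running averages suffice to learn a compromise between conflicting objectives. No dominant action and no knowledge of the noise distributions are required. A weakly Pareto optimal average which protects every teacher is approached with exponent $1/2$, with probability arbitrarily close to 1. When all teachers can gain, the Nash point is approached with exponent $1/4$, with probability 1.

The lower bounds show that neither exponent can be improved over the regular class. They use action-dependent noise, and they do not exclude faster learning when the noise is known to be additive and common to all actions. The constants in Theorem 1 are large, and we have not determined the best dependence on $n$, $r$ and $\kappa$.
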